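# Quantile level selection for multi-category disease classification: linearly many biomarkers are necessary and sufficient under a common covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample quantile at an optimally selected level is an interpretable biomarker for separating two categories. With $K$ categories, optimizing each pair separately can produce $K(K-1)/2$ biomarkers. We show that, when the categories share a covariance, at most $4K-5$ of these biomarkers, used jointly in a linear discriminant, separate every pair at least as well as its own optimal biomarker does. The correlations among levels and variables may be arbitrary. We construct examples that require $2K-3$ biomarkers. More generally, suppose that every pair must keep a fraction $\rho$ of the squared standardized difference given by its own $k$ biomarkers. Up to rounding, the worst-case number required lies between $(1+\sqrt\rho)k(K-1)$ and $(1+\sqrt\rho)^2k(K-1)$. With unrestricted category-specific standard errors, $K(K-1)/2$ levels can be needed to keep any fixed fraction. The results concern given means and covariances, and do not cover their estimation.

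**Keywords:** optimal quantile level, multi-category classification, biomarker panel, correlated observations, lower bound

## 1 Introduction

An electrocardiogram (ECG) yields hundreds of measurements of each variable for each subject, and these are usually summarized before classification. Zhou, Huang, Yu and Ma [1] proposed to summarize a variable by one sample quantile, taken at the level that maximizes the standardized difference between two groups. The selected quantiles serve both as biomarkers and as inputs to a classifier. Their data had five diagnostic categories, four of which were merged, and they left multi-category selection for future work.

The direct extension to $K$ categories selects a biomarker for every pair. Its size is quadratic in $K$, which undermines the dimension reduction. We ask how small a common panel can be if no pair is allowed to do worse than with its own biomarker. The category means span only $K-1$ directions, but this does not answer the question, because the noise in the biomarkers may have much higher dimension.

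Selecting a few quantiles for inference goes back to Mosteller [2]. Hennig and Viroli [3] chose the level of a quantile classifier by training accuracy, and Lai and McLeod [4] gave a multi-category ensemble version. In a related problem, Kamath et al. [5] showed that $O(K^{3/2}\sqrt{\log K})$ pairwise Scheffé sets, used one at a time, preserve one sixth of every pairwise total variation distance.

The closest results come from experimental design and matrix approximation. For uncorrelated errors, Kiefer and Wolfowitz [6] controlled all prediction variances by a fractional design. A version for subsets is given by Mikhalev and Oseledets [7]: if $m\ge d$ rows of a rank-$d$ matrix with $d$ columns have maximal volume, every other row is a combination of them with squared coefficient norm at most $d/(m+1-d)$. It follows that $2K-3$ biomarkers suffice when they are uncorrelated. Sample quantiles, however, are correlated across both levels and variables. For correlated errors, the virtual noise method [8,9] relaxes the design problem and bounds the performance of exact designs. Column selection [10] and sampling recovery [11] approximate the discarded observations up to an error term. In our problem, the natural argument of that kind guarantees less than one quarter of the squared standardized difference (Remark 1).

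We show that a panel of linear size can avoid loss altogether, whatever the correlations, and we determine its worst-case size within a factor of about two. To our knowledge, no such guarantee was previously available. The construction borrows virtual noise from [8] and the barrier method from Batson, Spielman and Srivastava [12], in a form for principal submatrices (see also Ravichandran [13]). The new step is to tune the virtual noise by a fixed point argument, so that the problem becomes one of finding a small principal submatrix with enough positive eigenvalues.

Section 2 states the main results and the selection procedure. Section 3 studies examples and the role of the assumptions, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 The common panel selection procedure

A *feature* $t$ consists of a variable and a quantile level, and $Z_t$ denotes the corresponding sample quantile of a subject. A *panel* is a finite set of features. There are $K\ge2$ categories, and we write $d=K-1$.

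In category $i$ the features have means $\theta_i(t)$ and a covariance $\Sigma$ that does not depend on $i$. These may be exact, asymptotic or pooled empirical quantities. We assume that $\Sigma_S$ is nonsingular for every panel $S$. The standardized difference between categories $i$ and $j$ is defined by

$$
D_{ij}(S)^2=(\theta_i-\theta_j)_S^\top\Sigma_S^{-1}(\theta_i-\theta_j)_S
=\max_{b\ne0}\frac{\{b^\top(\theta_i-\theta_j)_S\}^2}{b^\top\Sigma_Sb}. \tag{1}
$$

For one feature, two groups of equal size and the pooled asymptotic variance, $D_{ij}$ is proportional to the criterion of [1]. For normal features and equal priors, the linear discriminant between $i$ and $j$ is optimal and has error $\Phi(-D_{ij}(S)/2)$. Two sampling models lead to a common covariance.

**Model A (close distributions).** The $n$ beats of a subject in category $i$ are independent with law $(1+n^{-1/2}g_i)\,dP$. Here $P$ has uniform marginals on $(0,1)^p$, and $g_i$ is bounded with $P$-mean zero. For $t=(a,\tau)$ put $h_t(u)=\tau-1\{u_a\le\tau\}$. By the Bahadur representation and Le Cam's third lemma [14], the variables $\sqrt n(Z_t-\tau)$ are asymptotically normal with

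$$
\theta_i(t)=\langle g_i,h_t\rangle,\qquad \Sigma_{st}=\langle h_s,h_t\rangle,
$$

where the inner products are in $L^2(P)$. Thus $D_{ij}(S)$ is the norm of the projection of $g_i-g_j$ onto the span of $\{h_t:t\in S\}$.

**Model B (subject effects).** Each subject has a baseline vector $\xi$, which is normal with a category-specific mean and a common covariance. Every measurement is the corresponding coordinate of $\xi$ plus an independent $N(0,\sigma^2)$ error. The features are the $n$ order statistics of each variable.

Suppose that each pair of categories has its own panel $U_{ij}$ of at most $k$ features, for instance an optimal one. A common panel $S$ has *efficiency at least $\rho$* if

$$
D_{ij}(S)^2\ge\rho\,D_{ij}(U_{ij})^2\qquad\text{for all } i<j. \tag{2}
$$

Let $m(K,k,\rho)$ be the smallest number such that, for all means, common covariances and panels $U_{ij}$, some panel with at most that many features satisfies (2).

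**Theorem 1.** *For $K\ge2$, $k\ge1$ and $0<\rho\le1$,*

$$
k\left(\lceil(1+\sqrt\rho)\,d\rceil-1\right)\le m(K,k,\rho)\le k\left(\lceil(1+\sqrt\rho)^2d\rceil-1\right).
$$

*In particular,*

$$
(2K-3)k\le m(K,k,1)\le(4K-5)k.
$$

*For the upper bound, $S$ can be taken to be a union of some of the $U_{ij}$. The lower bound holds already in Model B, even though $S$ may use any features.*

The bounds do not depend on the number of variables or candidate levels, or on the condition number of $\Sigma$. No logarithmic factor appears, and the size stays bounded as $\rho$ increases to one. The upper bound follows from a result on regression with correlated errors.

**Theorem 2.** *Let $v_1,\dots,v_N\in\mathbb R^d$, let $C$ be any positive semidefinite $N\times N$ matrix, and let $0<\rho\le1$. There is a set $J\subset\{1,\dots,N\}$ with $|J|<(1+\sqrt\rho)^2d$ such that, for every $t$, some $b\in\mathbb R^N$ supported on $J$ satisfies*

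$$
\sum_s b_sv_s=v_t,\qquad b^\top Cb\le C_{tt}/\rho. \tag{3}
$$

To interpret this, take $\rho=1$ and observations $Y_t$ with means $v_t^\top\beta$ and covariance $C$. Some $4d-1$ or fewer of them then give an unbiased estimate of every mean $v_t^\top\beta$ that is at least as precise as $Y_t$ itself.

The proofs construct the panel in three steps.

1. Replace each $U_{ij}$ by its linear discriminant score.
2. Add independent virtual noise to the scores. Tune it so that each fitted mean has essentially the variance allowed in (3) or less, and scores with less receive negligible weight.
3. Select scores one at a time by the rule in Lemma A1, and keep the features they use.

The same construction can protect all contrasts at once. For $c\in\mathbb R^K$ with $\sum c_i=0$, define $D_c(S)$ by replacing $\theta_i-\theta_j$ in (1) with $\sum c_i\theta_i$.

**Corollary 1.** *If the set of candidate features is finite, there is a panel $S$ with $|S|\le(4K-5)k$ such that $D_c(S)\ge D_c(U)$ for every contrast $c$ and every panel $U$ with $|U|\le k$.*

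Hansen and Torgersen [15] showed that linear normal experiments with known covariance are ordered, for all decision problems, as their information matrices are. For normal features, the panel in Corollary 1 therefore has Bayes risk no larger than that of any $k$ features, for all prevalences and misclassification costs simultaneously.

**Remark 1.** For $\rho<1/4$, a maximal volume argument allows $(1+\sqrt\rho)^2$ in Theorems 1 and 2 to be replaced by $1+\sqrt\rho/(1-2\sqrt\rho)$. Hence the coefficient of $\sqrt\rho$ in the lower bound is sharp as $\rho\to0$. This alternative bound diverges at $\rho=1/4$.

The upper bounds, Corollary 1 and Remark 1 are proved in Appendix A. All lower bounds are proved in Appendix B.

## 3 Examples and worst-case study

The saving comes from using features jointly. Suppose that each pair $i<j$ has its own independent feature of variance one, with mean $1$ in category $i$, mean $-1$ in category $j$, and mean $0$ otherwise. This feature gives $D_{ij}^2=4$, whereas any other single feature gives at most $1$. No feature can therefore substitute for another. Now keep only the $2K-3$ features whose pairs contain category 1 or 2. Each remaining pair receives a contribution of $1$ from four of these features, and so loses nothing.

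Table 1 compares the bounds with the number of pairs. For the five categories of the ECG data in [1], the worst-case size with $k=1$ is between 7 and 10. The upper bound improves on the pairwise count from $K=8$ onward.

**Table 1.** Panel sizes for $k=1$ and $\rho=1$.

| $K$ | One feature per pair | Lower bound $2K-3$ | Upper bound $4K-5$ |
|---|---|---|---|
| 5 | 10 | 7 | 15 |
| 8 | 28 | 13 | 27 |
| 20 | 190 | 37 | 75 |
| 50 | 1225 | 97 | 195 |

The theory in [1] assumes independent measurements without subject effects. The lower bound for $\rho=1$ is unchanged in that setting.

**Theorem 3.** *Let $K\ge2$, $k\ge1$ and $0<\rho\le1$. There is an instance of Model A in which (2) requires at least $k(\lceil(1+\rho)d\rceil-1)$ features. There is also an instance of Model A with a single variable in which (2) with $\rho=1$ requires $kd$ levels.*

For $k=1$ and uncorrelated pairwise features, the result quoted from [7] shows that $\lceil(1+\rho)d\rceil-1$ features suffice. By Theorem 1, correlation raises the worst-case excess over $d$ from about $\rho d$ to order $\sqrt\rho\,d$.

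Finally, consider one variable with category-specific standard errors. Let $\theta_i$ be the quantile function of category $i$, so that the asymptotic covariance is proportional to

$$
\Sigma_i(s,t)=\theta_i'(s)\theta_i'(t)\{\min(s,t)-st\}.
$$

Define $\widetilde D_{ij}$ by using $\Sigma_i+\Sigma_j$ in (1). At a single level this is, up to a constant, the criterion of [1] applied separately to each pair with equal sample sizes.

**Theorem 4.** *For every $K\ge2$ and $0<\rho\le1$, there are $K$ distributions with smooth positive densities on $[0,1]$, and levels $\tau_{ij}$, such that*

$$
\widetilde D_{ij}(S)^2\ge\rho\,\widetilde D_{ij}(\{\tau_{ij}\})^2\quad\text{for all } i<j
$$

*implies $|S|\ge K(K-1)/2$.*

**Remark 2.** Some comparability of the covariances is thus necessary for a linear bound. If $\Sigma\preceq\Sigma_i\preceq R\Sigma$ for all $i$, then $D_{ij}^2/(2R)\le\widetilde D_{ij}^2\le D_{ij}^2/2$. The panel of Theorem 1 then has efficiency at least $\rho/R$ for $\widetilde D$.

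## 4 Discussion

Under a common covariance, optimal quantile level selection extends to $K$ categories with a panel whose size is linear in $K$, and no pairwise comparison suffers. Linear size cannot be improved, even for one variable. Without a restriction on the standard errors, the quadratic pairwise construction cannot be improved at all.

Three questions remain open. First, the leading constant for $\rho=1$ lies between 2 and 4. The uncorrelated case and Remark 1 suggest that the lower bound may be exact, but we have not proved this. Second, the virtual noise is obtained from Brouwer's theorem, so we do not claim a polynomial-time algorithm, although a proposed panel is easily checked using (2). Third, the guarantee refers to the means and covariance supplied to the procedure. When these are estimated, performance on new subjects needs a separate analysis.

## Appendix A: Proofs of the upper bounds

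Throughout, $\delta_t$ denotes a coordinate vector. The following lemma is a version of the lower barrier step of [12].

**Lemma A1.** *Let $A$ be a symmetric matrix of order at least two, with $A-\ell I\succ0$ and $\operatorname{tr}(A-\ell I)^{-1}\le\phi$. One row and the corresponding column can be deleted so that both conditions hold with $\ell$ replaced by $\ell+1/\phi$.*

*Proof.* Let $\alpha_j$ be the eigenvalues of $A$, and put $x_j=1/\{\phi(\alpha_j-\ell)\}$. These numbers are positive with sum at most one, so each is less than one. Hence

$$
R=\phi^{-1}\{A-(\ell+1/\phi)I\}^{-1}
$$

is positive definite, with eigenvalues $y_j=x_j/(1-x_j)$. Put $u=\sum x_jy_j$. Since $y_j=x_j+x_jy_j$, the Cauchy–Schwarz inequality gives

$$
\operatorname{tr}R\le1+u,\qquad \operatorname{tr}R^2=u+\sum x_jy_j^2\ge u+u^2\ge u\operatorname{tr}R.
$$

Thus an index $s$ maximizing $(R^2)_{ss}/R_{ss}$ has ratio at least $u$. Delete row and column $s$ from $R^{-1}$. The result is positive definite. By block inversion, its inverse has trace $\operatorname{tr}R-(R^2)_{ss}/R_{ss}\le1$. ∎

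### Proof of Theorem 2

We may assume that the $v_t$ span $\mathbb R^d$, since otherwise we work in their span, taking $J=\emptyset$ if it is zero. Let $V$ have rows $v_t^\top$, and put

$$
m=\lceil(1+\sqrt\rho)^2d\rceil-1\ge d.
$$

If $N\le m$, take all indices. Assume therefore that $N>m$. Choose $\eta\in(0,1)$ small enough that, with $\Gamma=C+\eta I$,

$$
r=\rho-\eta\operatorname{tr}\Gamma/d>0.
$$

*Step 1: tuning the virtual noise.* For $w\in[\eta,1/\eta]^N$, let $W=\operatorname{diag}(w)$ and

$$
B=\{V^\top(\Gamma+W^{-1})^{-1}V\}^{-1},\qquad q_t=v_t^\top Bv_t.
$$

The matrix $B$ is the covariance of the generalized least squares estimator when the errors have covariance $\Gamma+W^{-1}$. The Gauss–Markov theorem therefore gives $q_t\le\Gamma_{tt}+1/w_t$.

Consider the map that sends each $w_t$ to $w_t+rq_t-\Gamma_{tt}$, truncated to $[\eta,1/\eta]$. It is continuous, so it has a fixed point by Brouwer's theorem. Fix such a $w$. If $rq_t>\Gamma_{tt}$ then $w_t=1/\eta$, and if $rq_t<\Gamma_{tt}$ then $w_t=\eta$. Since $r\le1$, it follows that for every $t$,

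$$
rq_t\le C_{tt}+2\eta,\qquad w_t\Gamma_{tt}\le rw_tq_t+\eta\Gamma_{tt}. \tag{4}
$$

*Step 2: an indefinite matrix.* Put $\bar V=W^{1/2}V$ and $\bar\Gamma=W^{1/2}\Gamma W^{1/2}$, and define

$$
G=\bar VB\bar V^\top-\bar\Gamma.
$$

The matrix $X=(\bar\Gamma+I)^{-1}\bar V$ has rank $d$ and satisfies $\bar V^\top X=B^{-1}$. Hence $GX=\bar V-\bar\Gamma X=X$. Also, the quadratic form of $G$ is negative definite on $\ker\bar V^\top$, which has dimension $N-d$. The eigenvalues of $G$ are therefore $1$, repeated $d$ times, and $N-d$ negative numbers $-\lambda_j$.

The matrix $\bar VB\bar V^\top$ is positive semidefinite and dominates $G$, so its trace $\sum w_tq_t$ is at least $d$. By (4),

$$
d-\sum_j\lambda_j=\sum_tw_t(q_t-\Gamma_{tt})\ge(1-r)d-\eta\operatorname{tr}\Gamma=(1-\rho)d.
$$

Thus $\sum\lambda_j\le\rho d$.

*Step 3: selecting the indices.* The matrix $A=-G^{-1}$ has eigenvalues $-1$ and $1/\lambda_j$. With $\ell=-1-\rho^{-1/2}$, we have $A-\ell I\succ0$ and

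$$
\phi:=\operatorname{tr}(A-\ell I)^{-1}=d\sqrt\rho+\sum_j\frac{\lambda_j}{1+|\ell|\lambda_j}<d\sqrt\rho\,(1+\sqrt\rho).
$$

Apply Lemma A1 $m$ times, and let $J$ be the set of deleted indices. The final trace bound implies that every eigenvalue of the remaining matrix $A_{J^c}$ is at least

$$
\ell+\frac m\phi+\frac1\phi>-\frac{1+\sqrt\rho}{\sqrt\rho}+\frac{(1+\sqrt\rho)^2d}{d\sqrt\rho\,(1+\sqrt\rho)}=0.
$$

Hence $(G^{-1})_{J^c}$ is negative definite.

*Step 4: recovering the estimators.* Write $\mathbb R^J$ for the vectors supported on $J$. The form $x^\top Gx$ is negative definite on the space $G^{-1}\mathbb R^{J^c}$, and this space is $G$-orthogonal to $\mathbb R^J$. The two spaces thus meet only at zero, and their dimensions sum to $N$. By Sylvester's law of inertia, the form is positive definite on some $d$-dimensional subspace $\mathcal P$ of $\mathbb R^J$.

For nonzero $b\in W^{1/2}\mathcal P$, this says that

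$$
b^\top\Gamma b<(V^\top b)^\top B(V^\top b).
$$

In particular, $b\mapsto V^\top b$ is injective on $W^{1/2}\mathcal P$, and hence maps it onto $\mathbb R^d$. For every $t$ we obtain a vector $b$ supported on $J$ with

$$
V^\top b=v_t,\qquad b^\top Cb\le q_t\le(C_{tt}+2\eta)/r.
$$

Now let $\eta\to0$, so that $r\to\rho$. There are finitely many sets $J$, so one of them occurs along a sequence. For this $J$ and each $t$, the infimum of $b^\top Cb$ over $\{b\in\mathbb R^J:V^\top b=v_t\}$ is at most $C_{tt}/\rho$. A nonnegative quadratic form attains its infimum on a nonempty affine space, which proves (3). ∎

### Proof of the upper bound in Theorem 1 and of Corollary 1

For each pair $e=\{i,j\}$, let $Y_e$ be a linear combination of the features in $U_{ij}$ that attains the maximum in (1). Let $v_e\in\mathbb R^d$ list its means in categories $1,\dots,d$, each minus its mean in category $K$. Let $C$ be the covariance matrix of these scores.

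Apply Theorem 2, and let $S$ be the union of the panels indexed by $J$. For every $e$, some linear combination of the features in $S$ has the same between-category mean differences as $Y_e$ and has variance at most $\operatorname{var}(Y_e)/\rho$. Then (2) follows from (1).

The same argument applies to any finite list of contrasts, each with its own panel, and the size bound does not depend on the length of the list. Take $\rho=1$ and a dense sequence of contrasts, each with an optimal panel of at most $k$ features. Every initial segment of the sequence has a suitable $S$. There are finitely many panels, so one $S$ is suitable for the whole sequence. Continuity of $D_c$ in $c$ proves Corollary 1. ∎

### Proof of Remark 1

By adding $\eta I$, rescaling the observations and passing to the limit as above, we may assume that $C$ is positive definite with unit diagonal. Put

$$
m=\left\lceil\frac{1-\sqrt\rho}{1-2\sqrt\rho}\,d\right\rceil-1,\qquad \kappa=\frac{m+1}{m+1-d},
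$$

so that $1+\kappa\le\rho^{-1/2}$. Again we may assume $N>m$.

Let $H=VV^\top+\epsilon C$, and choose $J$ of size $m$ to maximize $\det H_J$. Fix $t\notin J$ and put $T=J\cup\{t\}$. By Cramer's rule, the largest diagonal entry of $H_T^{-1}$ is at $t$. Since $V$ has rank at most $d$, the smallest $m+1-d$ eigenvalues of $H_T$ sum to at most $\epsilon(m+1)$. Therefore

$$
(H_T^{-1})_{tt}\ge\frac{\operatorname{tr}H_T^{-1}}{m+1}\ge\frac1{\epsilon\kappa^2}.
$$

Equivalently, some $b\in\mathbb R^J$ satisfies $(b-\delta_t)^\top H(b-\delta_t)\le\epsilon\kappa^2$. This gives $\|V^\top b-v_t\|^2\le\epsilon\kappa^2$ and $(b^\top Cb)^{1/2}\le1+\kappa$. Let $\epsilon\to0$ along a sequence on which $J$ is fixed and these bounded vectors converge. The limits satisfy (3). For $t\in J$, take $b=\delta_t$. ∎

## Appendix B: Proofs of the lower bounds

The next lemma places the categories so that each of $N$ coordinates is important to a different pair. Its graph is strongly balanced in the sense of Ruciński and Vince [16], and its reweighting is the usual scaling to radial isotropic position [17].

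**Lemma B1.** *Let $d\le N\le2d-1$ and $\pi<d/N$. There are points $x_1,\dots,x_K\in\mathbb R^N$ and an orthogonal projection $\Pi$ with all $\Pi_{ee}>\pi$ that have the following property. The coordinates $e$ can be assigned distinct pairs $\{i,j\}$ such that $x_i-x_j$ is a nonzero multiple of $\Pi\delta_e$.*

*Proof.* Put $f=N-d$. Form a path on the vertices $1,\dots,d$. Join vertex $K$ to $p_0=1$ and to $p_a=\lceil ad/f\rceil$ for $1\le a\le f$. These vertices are distinct because $f<d$, so the graph is simple and connected, with $N$ edges.

For $a<b$ we have $p_b-p_a+1\ge(b-a)d/f$. A run of $u$ consecutive path vertices therefore has at most $1+uf/d$ edges to $K$. Together with its $u-1$ internal edges, this makes at most $uN/d$. Splitting into runs shows that every connected subgraph on $u+1$ vertices has at most $uN/d$ edges. (If it avoids $K$, it is a path and the bound is immediate.) Summing over components, any $j$ edges contain a forest with at least $jd/N$ edges.

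Let $E$ be the $N\times d$ oriented incidence matrix with column $K$ removed. For $y\in\mathbb R^N$, put

$$
F=\operatorname{diag}\{\exp(y_e/2)\}E,\qquad L=F^\top F,\qquad \Pi=FL^{-1}F^\top.
$$

The function $\psi(y)=\log\det L-(d/N)\sum y_e$ has partial derivatives $\Pi_{ee}-d/N$.

Order the edges by decreasing $y_e$ and build a spanning tree greedily. It has $d$ edges, and at least $jd/N$ of them are among the first $j$, for every $j$. By summation by parts, the sum of $y_e$ over this tree is at least $(d/N)\sum y_e$. The matrix-tree theorem now gives $\psi\ge0$.

Consequently $\psi(y)+\epsilon\sqrt{1+\|y\|^2}$ has a minimizer, at which $\|\nabla\psi\|\le\epsilon$. For small $\epsilon$, all $\Pi_{ee}$ exceed $\pi$ there. Set $x_i=FL^{-1}\delta_i$ for $i\le d$, and $x_K=0$. For the edge $e=\{i,j\}$, we get $x_i-x_j=\pm\exp(-y_e/2)\,\Pi\delta_e$. ∎

Only ratios of standardized differences matter below. When treating the pair assigned to $e$, we therefore normalize so that $x_i-x_j=\Pi\delta_e$, and we write $\pi_e=\Pi_{ee}$. The panels of unassigned pairs may be chosen arbitrarily.

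### Proof of the lower bound in Theorem 1

Let $N=\lceil(1+\sqrt\rho)d\rceil-1$. Apply Lemma B1 with $\pi=1/(1+\sqrt\rho)$, so that $(1-\pi_e)^2<\rho\pi_e^2$. Choose $\epsilon>0$ such that

$$
1-\pi_e<\rho\,\frac{\pi_e^2}{1-\pi_e+\epsilon}\qquad\text{for every } e. \tag{5}
$$

Put $Q=I-\Pi$, and let $Y$ be normal with mean $x_i$ and covariance $Q+\epsilon I$ in category $i$.

For the pair assigned to $e$, the coordinate $Y_e$ has squared standardized difference $\pi_e^2/(1-\pi_e+\epsilon)$. On the other hand, if $b_e=0$, then

$$
(b^\top\Pi\delta_e)^2=(b^\top Q\delta_e)^2\le(1-\pi_e)\,b^\top Qb.
$$

All the other coordinates together thus have squared standardized difference at most $1-\pi_e$.

We next spread each $Y_e$ over a block of $k$ variables. Let $\zeta_{ea}$ be standard normal variables, independent of each other and of $Y$, with block averages $\bar\zeta_e$. Define the baselines of Model B by

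$$
\xi_{ea}=Y_e+\gamma(\zeta_{ea}-\bar\zeta_e),\qquad a=1,\dots,k.
$$

The average of a complete block is $Y_e$. If $k\ge2$ and one variable is omitted, the average of the rest is $Y_e$ plus independent noise of variance $\gamma^2/\{k(k-1)\}$. In both cases, the deviations from the average are independent noise with the same law in every category.

Suppose that one variable of block $e$ is omitted. As $\gamma\to\infty$, the squared standardized difference of all remaining baselines tends to that of $(Y_f)_{f\ne e}$. For $k=1$ the two are equal. Fix $\gamma$ so large that, for every possible omission, this quantity is strictly below the right side of (5).

Each sample quantile is its baseline plus an independent term whose law does not depend on the category. A panel that omits a variable of block $e$ therefore obeys the same upper bound, for every $\sigma$.

Let $U_{ij}$ contain one order statistic of each variable in block $e$. Averaging these gives

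$$
D_{ij}(U_{ij})^2\ge\frac{\pi_e^2}{1-\pi_e+\epsilon+O(\sigma^2)}.
$$

For small $\sigma$, every panel that omits one of the $kN$ variables violates (2). Hence $|S|\ge kN$. ∎

### Proof of Theorem 3

Let $N=\lceil(1+\rho)d\rceil-1$, and apply Lemma B1 with $\pi=1/(1+\rho)$. Choose $\epsilon\in(0,1)$ such that $(1-\pi_e)/\pi_e+k\epsilon<\rho$ for all $e$, and put $\tau=(1-\epsilon)/k$.

Under $P$ there are $N$ independent blocks of $k$ variables. Block $e$ has a label $T_e$, which equals $0$ with probability $\epsilon$ and each of $1,\dots,k$ with probability $\tau$. Given the label, the variables of the block are independent. Variable $a$ is uniform on $(0,\tau)$ if $T_e=a$, and uniform on $(\tau,1)$ otherwise. All marginals are then uniform on $(0,1)$.

The functions $h_t$ are linearly independent. Indeed, suppose that a sum of functions of the individual variables in a block is almost surely constant. Conditioning on the label shows that each function is constant on either side of $\tau$. Comparing the labels $0$ and $a$ shows that the two constants agree.

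Define

$$
\varphi_e=\frac{1\{T_e=0\}-\epsilon}{\sqrt{\epsilon(1-\epsilon)}},\qquad g_i=\sum_ex_i(e)\,\varphi_e.
$$

The $\varphi_e$ are orthonormal. For the pair assigned to $e$, let $U_{ij}$ consist of the level $\tau$ of each variable in block $e$. Since $\varphi_e$ is proportional to $\sum_{t\in U_{ij}}h_t$, we have $D_{ij}(U_{ij})^2=\pi_e^2$.

Suppose that $S$ omits variable $a$ of block $e$. The labels $0$ and $a$ give the same law to the remaining variables. The conditional expectation of $\varphi_e$ given those variables therefore has squared norm

$$
\frac{\epsilon(1-\epsilon-\tau)}{(\epsilon+\tau)(1-\epsilon)}\le k\epsilon.
$$

The blocks are independent, and $\sum_f\Pi_{fe}^2=\pi_e$. It follows that

$$
D_{ij}(S)^2\le\pi_e-\pi_e^2+k\epsilon\pi_e^2<\rho\pi_e^2.
$$

A panel satisfying (2) must therefore use all $kN$ variables.

For a single variable, take disjoint sets $U_{1K},\dots,U_{dK}$ of $k$ levels each. Put $g_K=0$ and $g_i=\sum_{t\in U_{iK}}h_t$, so that $D_{iK}(U_{iK})=\|g_i\|$. Condition (2) with $\rho=1$ forces $g_i$ to lie in the span of $\{h_t:t\in S\}$. Hence $S$ contains all $kd$ jump points. ∎

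### Proof of Theorem 4

Choose disjoint open intervals $I_{ij}=I_{ji}$ in $(0,1)$, one for each pair, with midpoints $\tau_{ij}$. For each ordered pair, choose a smooth function $\psi_{ij}$ with compact support in $I_{ij}$ such that

$$
\psi_{ij}'\ge-1,\qquad\psi_{ij}'(\tau_{ij})=-1,\qquad\psi_{ij}(\tau_{ij})\ne\psi_{ji}(\tau_{ij}).
$$

For example, let the derivative have a negative bump at $\tau_{ij}$, balanced by a positive bump to its left when $i<j$ and to its right when $i>j$. For $0<\eta<1$, define

$$
\theta_i(\tau)=\tau+(1-\eta)\sum_{l\ne i}\psi_{il}(\tau).
$$

Since $\theta_i'\ge\eta$, this is the quantile function of a smooth positive density on $[0,1]$. At $\tau_{ij}$, both $\theta_i'$ and $\theta_j'$ equal $\eta$. Hence $\widetilde D_{ij}(\{\tau_{ij}\})\to\infty$ as $\eta\to0$.

Suppose that $S$ misses $I_{ij}$. On $S$ we then have $\theta_i-\theta_j=\alpha-\beta$, where

$$
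\alpha=(1-\eta)\sum_{l\ne i,j}\psi_{il},\qquad\beta=(1-\eta)\sum_{l\ne i,j}\psi_{jl}.
$$

On the support of $\alpha$ we have $\theta_j'=1$. Also, $\alpha(s)=-\langle\alpha',h_s\rangle$ in $L^2(0,1)$. By the Cauchy–Schwarz inequality, for $b$ supported on $S$,

$$
\Big|\sum_sb_s\alpha(s)\Big|=\Big|\Big\langle\alpha',\sum_sb_s\theta_j'(s)h_s\Big\rangle\Big|\le\|\alpha'\|\,(b^\top\Sigma_jb)^{1/2}.
$$

The same bound holds for $\beta$ with $\Sigma_i$. Therefore $\widetilde D_{ij}(S)^2\le\|\alpha'\|^2+\|\beta'\|^2$, which is bounded uniformly in $\eta$ and $S$. For small $\eta$, the required inequalities force $S$ to meet all $K(K-1)/2$ intervals. ∎
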